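\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\dn}[1]{{\downarrow}#1.\,}
\newcommand{\rt}{\mathit{root}}
\newcommand{\Hy}[1]{\mathrm{H}^{#1}}
\newcommand{\OH}[1]{\mathrm{OH}^{#1}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\CTL}{\mathrm{CTL}}
\newcommand{\PCTL}{\mathrm{PCTL}}
\newcommand{\Lmu}{\mathrm{L}_\mu}
\newcommand{\Hps}{\mathrm{H}^1\mathrm{CTL}^*_{\mathrm{ps}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\mx}{\mathit{max}}
\newcommand{\start}{\mathit{start}}
\newcommand{\cmp}{\mathit{cmp}}
\newcommand{\dig}{\mathrm{dig}}
\newcommand{\suc}{\mathrm{suc}}
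\newcommand{\drop}{\mathrm{drop}}
\newcommand{\Ret}{\mathrm{Ret}}

\begin{document}

\title{Hybrid Branching-Time Logics with Fixpoints, Path Formulas, and Ordered Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Satisfiability over computation trees is studied for extensions of $\CTL^*$ and of the modal $\mu$-calculus by state variables and the downarrow-binder. Weber's 2-EXPTIME bound for hybrid ECTL+Past with one variable is extended to the whole one-variable hybrid $\mu$-calculus with past, in which recursion may pass through the binder.

This is the first level of a hierarchy. Let $k\ge1$ be a fixed number of variables that are \emph{ordered}, i.e., used like a stack. Satisfiability is proved to be $(k+1)$-EXPTIME-complete for the $\mu$-calculus with past, and $(k+2)$-EXPTIME-complete for $\CTL^*$ with past if the hybrid operators apply to state formulas only. One-variable $\CTL^*$ without past, but with the binder allowed on path formulas, is 4-EXPTIME-complete.

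The upper bounds rest on a construction that removes one pebble from an alternating parity tree automaton at the cost of one exponential. Non-emptiness of such automata with $k$ nested pebbles is shown to be $(k+1)$-EXPTIME-complete.
\end{abstract}

\section{Introduction}

A hybrid logic can give a name to the current state of a model and use this name later. The binder ${\downarrow}x$ assigns the current state to the variable $x$, the formula $x$ recognizes this state, and $@_x$ jumps back to it. Names are expensive: even on linear structures, two variables make satisfiability non-elementary \cite{SW07}.

Weber \cite{Web07,Web09} showed that branching-time logics remain elementary with a single variable. Satisfiability is 2-EXPTIME-complete for the one-variable extensions of the logics from UB up to ECTL+Past. Among the problems left open in \cite{Web07} are the complexity of hybrid $\CTL^*$ and the extension of the underlying result on one-pebble B\"uchi tree automata to $k$ pebbles. Kara, Weber, Lange, and Schwentick \cite{KWLS09} then proved 3-EXPTIME-completeness for one-variable $\CTL^+$, also with past and fairness. Kernberger and Lange \cite{KL16,KL17} introduced several versions of hybrid $\CTL^*$ and a fully hybrid $\mu$-calculus over Kripke structures, where satisfiability is undecidable.

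For more than one variable or pebble, the closest results concern other settings. In linear time, Bozzelli and Lanotte \cite{BL10} showed that each level of nested binders costs one exponential. On finite trees, Samuelides and Segoufin \cite{SS07} determined the complexity of non-deterministic $k$-pebble automata, and Engelfriet, Hoogeboom, and Samwel \cite{EHS18} remove pebbles one at a time, each at exponential cost. On infinite trees, Weber \cite{Web09b} treated several pebbles under the restriction that the automaton stays below the last one.

The aim of this paper is to determine the complexity in the presence of fixpoints, arbitrary path formulas, and several variables. We call the variables $x_1,\dots,x_k$ \emph{ordered} if, after $x_i$ is bound, the old values of $x_{i+1},\dots,x_k$ are not used again. This is no restriction for $k=1$, and it does not bound the nesting depth of binders. Our main result consists of the following completeness results for satisfiability over trees, for every fixed $k\ge1$.

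\begin{center}
\begin{tabular}{l@{\quad}c@{\quad}c}
\hline
hybrid extension of & one variable & $k$ ordered variables\\
\hline
UB, CTL, ECTL+Past & 2-EXPTIME \cite{Web07} & $(k+1)$-EXPTIME\\
$\mu$-calculus with past & 2-EXPTIME & $(k+1)$-EXPTIME\\
$\CTL^+$ & 3-EXPTIME \cite{KWLS09} & $(k+2)$-EXPTIME\\
$\CTL^*$, with or without past & 3-EXPTIME & $(k+2)$-EXPTIME\\
$\CTL^*$, path binders, no past & 4-EXPTIME & \\
\hline
\end{tabular}
\end{center}

Except in the last line, the binder applies to state formulas only. To our knowledge, the entries without a reference are new, although the one-variable lower bounds in the second and fourth line follow from the cited ones. In particular, the bound of \cite{Web07} holds for a strictly more expressive logic. Its proof in \cite{Web07} begins by replacing nested binders with fresh propositions, a step that is not available for a binder inside a recursion. We instead view the path between a pebble and the head of an automaton as a stack, and adapt Walukiewicz's reduction for pushdown games \cite{Wal01}.

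It is reported in \cite{KWLS09}, with reference to \cite{Web09}, that one-variable hybrid $\CTL^*$ is non-elementary. For the grammar given in \cite{KWLS09}, the fourth line of the table shows that this is not so. The non-elementary bound of \cite{Web09} for $\CTL^*$ with past and ``from now on'' is not affected. That operator \cite{LS95} applies to path formulas, so its simulation by a variable uses path binders and past modalities together. None of our logics has both.

Section~\ref{sec:defs} defines the logics and automata. Section~\ref{sec:expr} gives two translations between the logics. The complexity results are proved in Section~\ref{sec:sat}, using the theorem on pebble automata of Section~\ref{sec:aut}. Section~\ref{sec:concl} lists some open problems.

\section{Preliminaries}\label{sec:defs}

A \emph{tree} is a non-empty prefix-closed set $T\subseteq\{1,2,\dots\}^*$ in which the children of each node $v$ are the nodes $v\cdot c$, for $c$ in a non-empty and possibly infinite initial segment of the positive integers. It is \emph{$d$-ary} if every node has exactly $d$ children. We write $v<w$ if $w$ is a strict descendant of $v$. A \emph{path} is an infinite branch starting at the root $\varepsilon$. A \emph{computation tree} is a tree whose nodes are labeled with sets of propositions.

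Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-EXPTIME consists of the problems decidable in time $\exp_j(n^{O(1)})$. Hardness refers to polynomial-time reductions. The number $k$ of variables or pebbles is always fixed.

\subsection{Hybrid Branching-Time Logics}

\begin{definition}
The state formulas $\varphi$ and path formulas $\psi$ of $\Hy{k}\PCTL^*$ are given by
\begin{align*}
\varphi&::=p\mid\rt\mid x_i\mid\neg\varphi\mid\varphi\wedge\varphi\mid\E\psi\mid\dn{x_i}\varphi\mid @_{x_i}\varphi\mid @_{\rt}\varphi\\
\psi&::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\X\psi\mid\psi\U\psi\mid\Y\psi\mid\psi\Si\psi
\end{align*}
where $p$ is a proposition and $1\le i\le k$.
\end{definition}

A state formula is evaluated at a \emph{point} $(v,\bar u)$ of a computation tree $T$. Here $v$ is the current node and $\bar u=(u_1,\dots,u_k)$ lists the values of the variables.
\begin{itemize}
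\item $\rt$ holds iff $v=\varepsilon$, and $x_i$ holds iff $v=u_i$.
\item $\dn{x_i}\varphi$ holds iff $\varphi$ holds after $u_i$ is replaced by $v$.
\item $@_{x_i}\varphi$ and $@_{\rt}\varphi$ hold iff $\varphi$ holds at $(u_i,\bar u)$ and $(\varepsilon,\bar u)$, respectively.
\item $\E\psi$ holds iff some path through $v$ satisfies $\psi$ at position $v$ under $\bar u$.
\end{itemize}
Along a path, $\X$ (next), $\U$ (until), $\Y$ (previous), and $\Si$ (since) have their usual meaning and leave $\bar u$ unchanged. The formula $\Y\psi$ is false at the root. We use the standard abbreviations, including $\F\psi=\top\U\psi$, $\G\psi=\neg\F\neg\psi$, $\F^\infty\psi=\G\F\psi$, $\mathsf{P}\psi=\top\Si\psi$, and $\A\psi=\neg\E\neg\psi$. For $k=1$ we write $x$ for $x_1$.

A state formula is \emph{satisfiable} if it holds in some computation tree at the point all of whose components are the root. Satisfiability at an arbitrary point, as in \cite{Web07}, is an equivalent problem: for $k=1$, consider $\E\F\dn{x}@_{\rt}\E\F\varphi$ and $@_{\rt}\dn{x}\varphi$.

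We use the following fragments and one extension.
\begin{itemize}
\item $\Hy{k}\CTL^*$ is the fragment without $\Y$ and $\Si$, as defined in \cite{KWLS09}.
\item In $\Hy{k}\CTL^+$, path formulas are Boolean combinations of formulas $\varphi$, $\X\varphi$, and $\varphi\U\varphi'$, where $\varphi,\varphi'$ are state formulas.
\item In $\Hy{k}\B(C)$, for $C\subseteq\{\X,\F,\mathsf{U},\F^\infty,\Y,\mathsf{P},\mathsf{S}\}$, each quantifier $\E$ or $\A$ is followed by a single modality from $C$ applied to state formulas. For $k=1$ these are the logics of \cite{Web07}, the largest being hybrid ECTL+Past.
\item $\Hps$ extends $\Hy{1}\CTL^*$ by path formulas $\dn{x}\psi$ (cf.\ \cite{KL16}). Such a formula assigns the current node to $x$ and evaluates $\psi$ on the same path. If $\psi$ is a state formula, we read it as the state formula $\dn{x}\psi$. Otherwise we call it a \emph{path binder}.
\end{itemize}

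\subsection{Fixpoints and Ordered Variables}

\begin{definition}
The formulas of the hybrid $\mu$-calculus with past, $\Hy{k}\Lmu$, are given by
\begin{align*}
\varphi::={}&\alpha\mid\neg\alpha\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\E\X\varphi\mid\A\X\varphi\mid\Y\varphi\\
&\mid\dn{x_i}\varphi\mid @_{x_i}\varphi\mid @_{\rt}\varphi\mid Z\mid\mu Z.\varphi\mid\nu Z.\varphi
\end{align*}
where $\alpha$ is a proposition, $\rt$, or some $x_i$, and $Z$ is a fixpoint variable.
\end{definition}

As in \cite{KL17}, fixpoint variables range over sets of points. Thus $\Hy{k}\Lmu$ is the ordinary modal $\mu$-calculus on the transition system whose states are the points of $T$. This system has one relation for moving to a child, one for moving to the parent, and one for each hybrid operator. Input formulas have no free fixpoint variables.

\begin{remark}[Recursion through the binder]
Suppose that each node has a key $p_1,\dots,p_n$ and a reference $p'_1,\dots,p'_n$. The formula
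\[\mu Z.\Big(q\vee\dn{x}@_{\rt}\E\F\big(Z\wedge\textstyle\bigwedge_h(p_h\leftrightarrow @_xp'_h)\big)\Big),\]
with $\E\F$ written as a fixpoint, says that a $q$-node can be reached by following finitely many references through the tree. The variable is bound an unbounded number of times.
\end{remark}

The \emph{syntax graph} of a formula has its subformula occurrences as vertices. Edges lead to the immediate subformulas, and from each occurrence of a fixpoint variable to the fixpoint formula that binds it. A variable $x_j$ is \emph{live} at $\psi$ if some path in this graph leads from $\psi$ to a formula $x_j$, $\neg x_j$, or $@_{x_j}\chi$ and contains no formula $\dn{x_j}\chi'$. In the absence of fixpoints, live means free.

\begin{definition}
A formula is \emph{ordered} if, for each occurrence of a subformula $\dn{x_i}\psi$, no $x_j$ with $j>i$ is live at $\psi$. The ordered fragment of a logic $\Hy{k}L$ is denoted by $\OH{k}L$.
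\end{definition}

Clearly $\OH{1}L=\Hy{1}L$. A formula without fixpoints and free variables whose binders are nested at most $k$ deep becomes ordered when the binders at depth $i$ are renamed to $x_i$.

\subsection{Tree Automata}

Our automata run on $d$-ary trees labeled over a finite alphabet $\Sigma$, for a fixed $d$. The \emph{type} of the root is $0$, and the type of a node $v\cdot c$ is $c$. The set $\mathit{Act}$ of \emph{actions} consists of the \emph{directions} $-1$ (to the parent) and $1,\dots,d$ (to a child), the action $0$ (stay), and $\drop_1,\dots,\drop_k$.

An \emph{alternating $k$-pebble parity tree automaton}, or \emph{$k$-pebble automaton} for short, is a tuple $\mathcal A=(Q,\Sigma,q^0,\delta,\Omega)$. Each state in the finite set $Q$ is owned by one of two players, Eve and Adam. The initial state is $q^0$, the map $\Omega:Q\to\mathbb N$ assigns priorities, and
\[\delta:Q\times\Sigma\times\{0,\dots,d\}\times2^{\{1,\dots,k\}}\to2^{\mathit{Act}\times Q}.\]
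The arguments of $\delta$ are the state, the label and the type of the current node, and the set of pebbles lying on it. Direction $-1$ is not offered at the root.

A \emph{configuration} $(q,v,u_1,\dots,u_k)$ gives the state and the positions of the head and the pebbles. A play starts in $(q^0,\varepsilon,\dots,\varepsilon)$. In each step, the owner of the state chooses an action and a new state from $\delta$. The action $\drop_i$ moves \emph{all} pebbles $i,\dots,k$ to the head. A player without a move loses. Eve wins an infinite play iff the largest priority seen infinitely often is even. The automaton \emph{accepts} a tree if Eve has a winning strategy. Otherwise Adam has one, as parity games are determined \cite{EJ91,Zie98}. A \emph{B\"uchi} automaton uses only the priorities $1$ and $2$.

This model covers the usual nested pebbles, even if the last one may be lifted from a distance. The state records how many pebbles are in use, the others are ignored, and lifting decreases this number. Positive Boolean formulas in transitions are evaluated with additional states. In particular, the model covers the automata of \cite{Web07}.

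A $0$-pebble automaton is a two-way alternating parity tree automaton: the types can be added to the labels and verified by a constant number of further states.

\begin{proposition}[\cite{Var98}]\label{prop:vardi}
Non-emptiness of $0$-pebble automata is in EXPTIME.
\end{proposition}

\section{Expressivity}\label{sec:expr}

We give two translations. The first places the logics of \cite{Web07} inside the hybrid $\mu$-calculus. The second shows that path binders add no expressive power to $\Hy{1}\CTL^*$.

\subsection{Capturing the CTL-like Logics}

\begin{proposition}\label{prop:embed}
For every set $C$ of modalities, there is a linear translation from $\OH{k}\B(C)$ to $\OH{k}\Lmu$. Over the class of all trees, the latter logic is strictly more expressive.
\end{proposition}
\begin{proof}
We use the standard equivalences, each with fresh fixpoint variables:
\begin{align*}
\E(\varphi\U\psi)&\equiv\mu Z.\,\psi\vee(\varphi\wedge\E\X Z), &
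\E(\varphi\Si\psi)&\equiv\mu Z.\,\psi\vee(\varphi\wedge\Y Z),\\
\A(\varphi\U\psi)&\equiv\mu Z.\,\psi\vee(\varphi\wedge\A\X Z), &
\E\F^\infty\varphi&\equiv\nu Z.\mu Z'.\,\E\X((\varphi\wedge Z)\vee Z').
\end{align*}
Moreover, $\A\F^\infty\varphi\equiv\A\G\A\F\varphi$, and the quantifier before a past modality is irrelevant. Negations are pushed inward. The hybrid operators are self-dual, and $\neg\Y\varphi\equiv\rt\vee\Y\neg\varphi$. No fixpoint variable is free in the body of a binder, so the result is ordered.

On trees with a single path, every $\Hy{k}\B(C)$-formula can be written in first-order logic. On these trees, $\nu Z.\,p\wedge\A\X\A\X Z$ says that $p$ holds at all even positions, which is not first-order definable \cite{Kam68,Wol83}.\qed
\end{proof}

\subsection{Eliminating Path Binders}

Without past modalities, a formula that has moved below $x$ can return to $x$ only by a jump. The outcome of all jumps can be determined when $x$ is bound.

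\begin{proposition}\label{prop:ps}
For every $\Hps$-formula $\varphi$ of length $n$, there is an equivalent $\Hy{1}\CTL^*$-formula with $2^{O(n)}$ distinct subformulas. It can be computed, with sharing of subformulas, in time $2^{O(n)}$.
\end{proposition}
\begin{proof}
For a subformula $\chi$ of $\varphi$, let $J(\chi)$ be the set of \emph{jumps} in $\chi$, i.e., of its subformulas of the form $@_x\theta$ or $@_{\rt}\theta$. In a given tree, the truth of a jump depends only on the value $u$ of $x$. A set $s\subseteq J(\varphi)$ \emph{fits} $\chi$ and $u$ if $s\cap J(\chi)$ is the set of jumps in $\chi$ that are true for $u$.

By induction on $\chi$, we define $\Hy{1}\CTL^*$-formulas $\chi^*$, $\chi^>_s$, and $\chi^=_s$, in this order, with the following properties.
\begin{enumerate}
\item $\chi^*$ is equivalent to $\chi$.
\item If $s$ fits $\chi$ and the value $u$ of $x$, then $\chi^>_s$ agrees with $\chi$ at all nodes $v>u$, and $\chi^=_s$ agrees with $\chi$ at $u$, on every path through the respective node.
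\item The variable $x$ is free neither in $\chi^>_s$ nor in $\chi^=_s$. If $\chi$ is a state formula, then so are all three formulas.
\end{enumerate}

The map $*$ fixes atoms and commutes with all operators except path binders. For these,
\[(\dn{x}\chi)^*=\bigvee_{s\subseteq J(\chi)}\Big(\chi^=_s\wedge\bigwedge_{\theta\in s}\dn{x}\theta^*\wedge\bigwedge_{\theta\in J(\chi)\setminus s}\neg\dn{x}\theta^*\Big).\]
The last two conjuncts select the set $s$ that fits $\chi$ and the current node. As $x$ is not free in $\chi^=_s$, property 2 for $\chi$ gives property 1 for $\dn{x}\chi$.

We put $x^>_s=\bot$. A jump $\theta$ is mapped to $\top$ if $\theta\in s$ and to $\bot$ otherwise. For both kinds of binders, $(\dn{x}\chi)^>_s=(\dn{x}\chi)^*$. The map fixes the other atoms and commutes with $\neg,\wedge,\E,\X,\mathsf{U}$. This is correct because these operators lead from a node $v>u$ only to nodes $v'\ge v$.

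Finally, $\chi^=_s=\dn{x}\chi^*$ if $\chi$ is a state formula. On other formulas, the map commutes with $\neg$ and $\wedge$, and
\begin{gather*}
(\dn{x}\chi)^=_s=\chi^=_s,\qquad(\X\chi)^=_s=\X\chi^>_s,\\
(\chi\U\xi)^=_s=\xi^=_s\vee\big(\chi^=_s\wedge\X(\chi\U\xi)^>_s\big).
\end{gather*}
The first clause is correct because $x$ already names the current node. The others separate the current position from the later ones.

There are $O(n2^n)$ formulas to be defined. Each adds a constant number of operators to earlier ones, except for the at most $n$ formulas $(\dn{x}\chi)^*$, which add $O(n2^n)$ each. Hence $\varphi^*$ is as required.\qed
\end{proof}

\section{Complexity of the Satisfiability Problem}\label{sec:sat}

We begin with the lower bounds. All three come from one reduction, which uses nested counters in the manner of Stockmeyer \cite{Sto74}. As in linear time \cite{BL10}, every variable allows us to compare counters that are one exponential longer. A $\CTL^+$ path formula saves one variable. Here we use paths that leave the encoding at a chosen position, an idea from \cite{VS85,JL03,KWLS09}. A path binder gains one more exponential.

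\begin{proposition}\label{prop:hard}
Let $k\ge1$. Over every class of trees that contains all $d$-ary computation trees for some $d\ge3$, satisfiability is
\begin{enumerate}
\item[(a)] hard for $(k+1)$-EXPTIME for $\OH{k}\B(\X,\F)$, using only $\E\X$ and $\E\F$,
\item[(b)] hard for $(k+2)$-EXPTIME for $\OH{k}\CTL^+$, and
\item[(c)] hard for $4$-EXPTIME for $\Hps$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $K=k-1$ in case (a), $K=k$ in case (b), and $K=2$ in case (c). Put $N_j=\exp_{j+1}(n)$. By \cite{CKS81}, each problem in $(K+2)$-EXPTIME is accepted by an alternating one-tape Turing machine $M$ in space $N_K$, where $n$ is polynomial in the length $m$ of the input and $n>m$. We may assume that all computations halt and that each non-halting configuration has two successors, numbered $0$ and $1$. We construct a formula that is satisfiable iff $M$ accepts the input.

\paragraph{Layout.}
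Propositions $l_0,\dots,l_K$ assign \emph{levels} to nodes. A node without a level is \emph{idle}. We write $\idle$ for $\bigwedge_j\neg l_j$ and $l_{<j}$ for $\bigvee_{h<j}l_h$. The formula requires that the root has level $K$, no node has two levels, children of idle nodes are idle, and each node of level $j\ge1$ has a child of level $j-1$. The remaining requirements depend on the case.
\begin{itemize}
\item \emph{Side layout}, for (a). No child has a higher level than its parent, and no two siblings have the same level $j<K$.
\item \emph{Linear layout}, for (b) and (c). A node of level $j<K$ has only idle siblings. Every node has an idle child. Every idle node agrees with its parent on the propositions $p_0,\dots,p_{n-1},b,c$.
\end{itemize}
The conditions on siblings are expressed, for $j<K$, by
\[\A\G\big(l_j\to\dn{x_1}@_{\rt}\A\G(\E\X x_1\to\A\X(\theta\to x_1))\big)\]
with $\theta=l_j$ and $\theta=\neg\idle$, respectively. The others need only $\A\G$, $\A\X$, and $\E\X$.

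The \emph{digits} and the \emph{successors} of a node of level $j$ are the nodes at which the following modalities evaluate $\varphi$. Digits are defined for $j\ge1$ only.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
&\text{side layout}&\text{linear layout}\\[1mm]
\langle\dig_j\rangle\varphi&\E\X(l_{j-1}\wedge\E\F(l_{j-1}\wedge\varphi))&\E\X\,\E(l_{<j}\U(l_{j-1}\wedge\varphi))\\
\langle\suc_j\rangle\varphi&\E\X(l_j\wedge\varphi)&\E\X\,\E(l_{<j}\U(l_j\wedge\varphi))
\end{array}
\]
Their duals are $[\dig_j]$ and $[\suc_j]$.

In the linear layout, the \emph{block} of a node $v$ of level $j$ consists of the nodes $w>v$ such that all nodes $z$ with $v<z\le w$ have a level below $j$. Each node of the block is the only non-idle child of its parent, so the block is a chain. We obtain two facts.
\begin{enumerate}
\item[(F1)] In both layouts, the digits of a node of level $j\ge1$ form a finite or infinite sequence $w_0,w_1,\dots$. Here $w_0$ is the unique child of level $j-1$, the only successor of $w_i$ is $w_{i+1}$, and a last digit has no successor.
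\item[(F2)] In the linear layout, if $v<y$ have the same level, then the whole block of $v$ lies strictly between $v$ and $y$. Indeed, the nodes from $v$ to $y$ are not idle, so they follow the block, and $y$ is not in the block.
\end{enumerate}

\paragraph{Numbers.}
Every node $v$ of level $0$ is \emph{well formed}, and $\val(v)<N_0$ is the number with bits $p_0,\dots,p_{n-1}$, least significant first. A node $v$ of level $j\ge1$ is \emph{well formed} if it has exactly $N_{j-1}$ digits $w_0,w_1,\dots$, each $w_i$ is well formed with $\val(w_i)=i$, and the carry $c$ holds at $w_i$ iff $b$ holds at all of $w_0,\dots,w_{i-1}$. Then $\val(v)<N_j$ is the number whose $i$-th bit is the value of $b$ at $w_i$.

At well-formed nodes, the values $0$ and $N_j-1$ are recognized by $\zero_0=\bigwedge_h\neg p_h$ and $\mx_0=\bigwedge_hp_h$, and for $j\ge1$ by $\zero_j=[\dig_j]\neg b$ and $\mx_j=[\dig_j]b$. Writing $\oplus$ for exclusive or, let
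\[p_h^0=p_h,\qquad p_h^1=p_h\oplus\textstyle\bigwedge_{g<h}p_g,\qquad b^0=b,\qquad b^1=b\oplus c.\]
For $\beta\in\{0,1\}$, the formulas with superscript $\beta$ give the bits of $\val(v)+\beta$ modulo $N_j$.

\paragraph{Comparing numbers.}
For $\beta,\gamma\in\{0,1\}$ we define formulas $\cmp_j^{\beta\gamma}(x_i)$. Let the current node $v$ and the value $y$ of $x_i$ be well-formed nodes of level $j$. The formula will hold iff
\[\val(v)+\beta\equiv\val(y)+\gamma\pmod{N_j},\]
provided that $v$ and $y$ are \emph{suitably placed}. This is no condition if $j=0$ or in case (a). For $j\ge1$ it means, in case (b), that $v<y$ if $j$ is odd and $y<v$ if $j$ is even. In case (c) it means $v<y$.

We start with $\cmp_0^{\beta\gamma}(x_i)=\bigwedge_h(p_h^\beta\leftrightarrow @_{x_i}p_h^\gamma)$. For $j\ge1$ in case (a), and for $j\ge2$ in case (b), let
\[\cmp_j^{\beta\gamma}(x_i)=[\dig_j]\,\dn{x_{i+1}}@_{x_i}\langle\dig_j\rangle\big(\cmp_{j-1}^{00}(x_{i+1})\wedge(b^\gamma\leftrightarrow @_{x_{i+1}}b^\beta)\big).\]
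This says that each digit of $v$ has the same relevant bit as the digit of $y$ with the same value. In the recursive call, the digit of $v$ is named and the digit of $y$ is current. By (F2), this reverses the order of the current and the named node, as case (b) requires.

In cases (b) and (c), level $1$ needs no further variable:
\begin{align*}
\cmp_1^{\beta\gamma}(x_i)=[\dig_1]\,\E\Big(&\F x_i\wedge\F(l_0\wedge\neg\E\F x_i)\wedge\G(\E\F x_i\vee l_0\vee\idle)\\
&\wedge\big(b^\beta\leftrightarrow\F(\idle\wedge b^\gamma)\big)\wedge\textstyle\bigwedge_h\big(p_h\leftrightarrow\F(\idle\wedge p_h)\big)\Big).
\end{align*}
The path quantifier is evaluated at a digit $w$ of $v$, and $w<y$ by (F2). On a path through $y$, the formula $\E\F x_i$ fails exactly at the nodes after $y$. As the block of $y$ is finite, the first line says that the path runs through $y$ to some digit $w'$ of $y$ and is idle from the next node on. Such a path exists for every digit $w'$. Its idle nodes repeat the bits of $w'$. So the second line says that $w'$ has the same value and the same relevant bit as $w$.

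In case (c), level $2$ is handled by a path binder:
\begin{align*}
\cmp_2^{\beta\gamma}(x)&=[\dig_2]\,\E\Big(\F\big(x\wedge\X(l_{<2}\U(l_0\wedge\mx_0\wedge\X\idle))\big)\\
&\qquad\qquad\quad\wedge\big(b^\beta\leftrightarrow\F(l_1\wedge\X\G\neg l_1\wedge b^\gamma)\big)\wedge\X(\mathit{match}\U\neg l_0)\Big),\\
\mathit{match}&=\dn{x}\F\Big(l_0\wedge\G\neg l_1\wedge(b\leftrightarrow @_xb)\wedge\textstyle\bigwedge_h(p_h\leftrightarrow @_xp_h)\Big).
\end{align*}
Again the quantifier is evaluated at a digit $w<y$ of $v$. The first conjunct says that the path runs through $y$, through some digit $w'$ of $y$, and through all digits of $w'$, and then becomes idle. Every digit $w'$ can be chosen in this way. It is the last node of level $1$ on the path, so the second conjunct compares the bits of $w$ and $w'$. The digits of $w$ are the nodes of level $0$ that directly follow $w$ on the path. The digits of $w'$ are the positions satisfying $l_0\wedge\G\neg l_1$. Hence the third conjunct says that $\val(w)=\val(w')$.

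For $j\le K$, the formula $\cmp_j^{\beta\gamma}(x_1)$ uses at most $K+1=k$ variables in case (a), at most $K=k$ in case (b), and one in case (c). It is ordered, since only $x_i$ and $x_{i+1}$ are free in the body of ${\downarrow}x_{i+1}$.

\paragraph{Conditions on pairs.}
We call the nodes of level $K$ \emph{cells} and put $\start=l_K\wedge\zero_K$. A cell $w$ is \emph{one row below} a cell $v<w$ if exactly one node $z$ with $v<z\le w$ satisfies $\start$.

We need to impose conditions on all pairs $(v,w)$ of level $j$ in which $w$ is a successor of $v$, or in which $j=K$ and $w$ is one row below $v$. Such a condition $\chi$ is a Boolean combination of one comparison and of propositions at $v$ and $w$. One of the nodes is current, and the other is named $x_1$ and accessed by $@_{x_1}$. If comparisons at level $j$ allow the current node to be the upper one, we use
\[\A\G\big(l_j\to\dn{x_1}@_{\rt}\A\G(l_j\wedge\rho\to\chi)\big),\]
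where $\rho$ is $\langle\suc_j\rangle x_1$ or, respectively,
\[\E\X\E\F(\start\wedge\E\F x_1)\wedge\neg\E\X\E\F\big(\start\wedge\E\X\E\F(\start\wedge\E\F x_1)\big).\]
Otherwise we are in case (b), where $\mathsf{U}$ is available. We then use $\A\G(l_j\to\dn{x_1}[\suc_j]\chi)$ or, respectively, $\A\G(l_K\to\dn{x_1}\neg\langle\mathrm{row}\rangle\neg\chi)$, where $\langle\mathrm{row}\rangle\varphi$ is
\[\E\X\,\E\Big(\neg\start\U\big(\start\wedge(\varphi\vee\E\X\,\E(\neg\start\U(\neg\start\wedge l_K\wedge\varphi)))\big)\Big).\]

\paragraph{Enforcing well-formedness.}
We add the following requirements.
\begin{enumerate}
\item[(N1)] For $j<K$, the first digit of each node of level $j+1$ satisfies $\zero_j\wedge c$.
\item[(N2)] For $j<K$, a node of level $j$ has a successor iff it satisfies $\neg\mx_j$. The successor satisfies $c$ iff the node satisfies $b\wedge c$.
\item[(N3)] For $j\le K$, each successor $w$ of a node $v$ of level $j$ satisfies $\val(w)\equiv\val(v)+1\pmod{N_j}$. This is a condition on pairs.
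\end{enumerate}
If all nodes of level $j$ are well formed, then these formulas have their intended meaning at level $j$. For $j<K$, it follows with (F1) that all nodes of level $j+1$ are well formed. By induction, every non-idle node is well formed.

\paragraph{The computation.}
A configuration of $M$ is a word of length $N_K$ over the alphabet $\Gamma$ of tape symbols and pairs of a state and a tape symbol. There are functions $f_0,f_1$ such that each letter of the $e$-th successor configuration is $f_e(a_-,a,a_+)$. Here $a$ is the old letter at this position and $a_-,a_+$ are its neighbors, with $\#$ standing for a missing neighbor.

A \emph{tile} is a tuple $(a_-,a,a_+,q,e)$ with $a\in\Gamma$, $a_-,a_+\in\Gamma\cup\{\#\}$, a state $q$, and $e\in\{0,1,\mathrm{init}\}$, such that a state occurring in $a$ equals $q$. We call $a$ its \emph{letter}. With one proposition for each tile, we require the following.
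\begin{enumerate}
\item[(T1)] Each cell carries exactly one tile. It has $a_-=\#$ if the cell satisfies $\zero_K$, and $a_+=\#$ if the cell satisfies $\mx_K$.
\item[(T2)] A cell with tile $(a_-,a,a_+,q,e)$ that satisfies $\neg\mx_K$ has a successor, and all its successors have tiles of the form $(a,a_+,\cdot,q,e)$.
\item[(T3)] The root satisfies $\zero_K$ and has $e=\mathrm{init}$. For $0\le i\le m+1$, all cells reached from it by $i$ successor steps carry letter number $i$ of the initial configuration. If a cell has $e=\mathrm{init}$ and its letter is blank, then $a_+$ is blank or $\#$.
\item[(T4)] At a cell satisfying $\mx_K$, the state $q$ is not rejecting. If $q$ is existential, some successor has $e\in\{0,1\}$. If $q$ is universal, some successor has $e=0$ and some has $e=1$.
\item[(T5)] If $w$ is one row below $v$, $\val(v)=\val(w)$, the tile of $v$ begins with $(a_-,a,a_+)$, and $w$ has $e\in\{0,1\}$, then the letter of $w$ is $f_e(a_-,a,a_+)$.
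\end{enumerate}
Requirement (T5) is a condition on pairs, and the others are expressed directly with $\A\G$, $\langle\suc_K\rangle$, and $[\suc_K]$. For fixed $M$ and $K$, the conjunction of all requirements is computable in polynomial time and belongs to the stated logic.

Consider a model. A \emph{row} is a sequence of cells with values $0,\dots,N_K-1$, each a successor of the previous one. By (T2) and (N3), every cell with value $0$ begins a row. Along a row, $q$ and $e$ are constant and the tiles record the neighboring letters correctly. By (T3), each row beginning at the root spells the initial configuration.

Suppose that a row spells a reachable non-halting configuration, and that a second row begins at a successor of its last cell and has $e\in\{0,1\}$. No cell lies strictly between a cell and its successor, so (T5) applies to corresponding cells of the two rows. Hence the second row spells the $e$-th successor configuration. By (T4) and induction on the length of the longest remaining computation, $M$ accepts from every reachable configuration spelled by a row. Thus $M$ accepts its input.

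Conversely, take an accepting computation tree of $M$ and replace each configuration by a row of cells with the proper tiles. Recursively give each node the digits and carries for its value. In the side layout, the digits of a node form a chain attached to it as an additional branch. In the linear layout, they are inserted directly after the node, each followed by its own block. A node now has at most three non-idle children in the side layout, and at most two in the linear layout. Fill up the tree with idle nodes, each copying $p_0,\dots,p_{n-1},b,c$ from its parent, so that it becomes $d$-ary. All non-idle nodes are well formed, and all requirements hold.\qed
\end{proof}

For the upper bounds we translate formulas into pebble automata. To cover arbitrary branching with a fixed alphabet, we let every ternary tree labeled over $\{0,1\}$ \emph{represent} a computation tree. Its root is $\varepsilon$. The children of a represented node $z$ are $z1,z12,z122,\dots$, up to and including the first of these nodes with label $1$, or all of them if there is none. The $h$-th proposition of the formula, $h\ge1$, holds at $z$ iff $z3^h$ has label $1$. Up to isomorphism, every computation tree over these propositions is represented.

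An automaton navigates in the represented tree with the following subroutines.
\begin{itemize}
\item \emph{Player $P$ picks a child.} The head moves in direction $1$. Then $P$ repeatedly either stops or, if the label is $0$, moves in direction $2$. This loop has priority $1$ if $P$ is Eve, and $0$ if $P$ is Adam.
\item \emph{Go to the parent.} The head moves up as long as the type is $2$, and then once more. To \emph{go to the root}, it moves up until the type is $0$.
\item \emph{Go to pebble $i$.} Eve moves the head freely in a state of priority $1$, and may stop only on pebble $i$.
\item \emph{Test an atom.} The result decides the play. For the $h$-th proposition, the head first makes $h$ steps in direction $3$.
\end{itemize}
All other states of subroutines have priority $0$, and each call has its own copy of the states. A player who never leaves a loop loses. Infinite plays that complete all calls will be decided by priorities of at least $2$. We may therefore regard each call as a single move in the represented tree. An automaton is \emph{for} $\varphi$ if it accepts exactly the representations of the models of $\varphi$.

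\begin{lemma}\label{lem:mu}
Given an $\OH{k}\Lmu$-formula $\varphi$, a $k$-pebble automaton for $\varphi$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
We use the evaluation game of the $\mu$-calculus \cite{EJ91}. A position consists of a vertex of the syntax graph and a point, and moves follow the edges of this graph. Eve chooses at $\vee$ and $\E\X$, and Adam at $\wedge$ and $\A\X$. The operator $\Y$ and the hybrid operators change the point according to their semantics, with Eve losing at $\Y\psi$ in the root. At a literal, Eve wins iff it is true. Fixpoint formulas get priorities of at least $2$, odd for $\mu$ and even for $\nu$, and larger than those of the fixpoint formulas inside them. Other vertices get priority $2$. Eve wins from $\varphi$ and a point iff $\varphi$ holds at this point.

The automaton keeps the vertex in its state, the current node under its head, and $x_i$ under pebble $i$. It executes $\drop_i$ at $\dn{x_i}\psi$. Its game differs from the evaluation game only in that this move also changes $u_{i+1},\dots,u_k$.

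Relate $(\psi,v,\bar u)$ in one game to $(\psi,v,\bar u')$ in the other if $\bar u$ and $\bar u'$ agree on the variables live at $\psi$. Related positions have the same owner and priority, they agree on the truth of a literal, and a jump leads to the same node from both. Corresponding moves lead to related positions. For $\dn{x_i}\psi$ this holds because $x_i$ receives the same value in both games, a variable $x_j$ with $j<i$ that is live at $\psi$ was live before, and no $x_j$ with $j>i$ is live at $\psi$. Other moves do not enlarge the set of live variables. So the games are bisimilar and have the same winner.\qed
\end{proof}

Path formulas are checked by following a word automaton in both directions from the current node, as is done for $\CTL^*$ with past in \cite{Boz08}.

\begin{lemma}\label{lem:star}
Given an $\OH{k}\PCTL^*$-formula $\varphi$ with $N$ distinct subformulas, a $k$-pebble automaton for $\varphi$ can be computed in time $2^{O(N)}$.
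\end{lemma}
\begin{proof}
For a subformula $\E\psi$, regard $\psi$ as a formula of linear temporal logic with past over the set $\Theta$ of its maximal state subformulas. The tableau construction \cite{LPZ85,VW94} yields, in time $2^{O(N)}$, a directed graph with labels $\lambda(s)\subseteq\Theta$ and three sets $I,H,F$ of vertices such that the following holds. An infinite word over $2^\Theta$ satisfies $\psi$ at position $i$ iff it is the label sequence of a walk $s_0s_1\cdots$ with $s_0\in I$, $s_i\in H$, and $s_j\in F$ for infinitely many $j$.

The automaton has a state $(\theta,P)$ for each state subformula $\theta$ and each player $P$, and it starts in $(\varphi,\text{Eve})$. We define the moves so that, at every point, $P$ wins from $(\theta,P)$ iff $\theta$ holds. The proof is by induction on $\theta$. Let $\bar P$ be the opponent of $P$.

Atoms are tested. From $(\neg\theta,P)$ the automaton goes to $(\theta,\bar P)$, which is correct by determinacy. At a conjunction, $\bar P$ chooses a conjunct. Jumps use the subroutines. At $\dn{x_i}\theta$ the automaton executes $\drop_i$, which is correct because no $x_j$ with $j>i$ is free in $\theta$.

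At $(\E\psi,P)$, player $P$ chooses a vertex $s\in H$, and then $\bar P$ chooses between a \emph{forward} and a \emph{backward} phase. In each step of either phase, $\bar P$ may first \emph{challenge} some $\theta\in\Theta$. The play then continues in $(\theta,P)$ if $\theta\in\lambda(s)$ for the current vertex $s$, and in $(\theta,\bar P)$ otherwise. Without a challenge, it continues as follows.
\begin{itemize}
\item In the backward phase, $P$ wins at the root iff $s\in I$. Elsewhere, $P$ chooses a predecessor of $s$ and the head goes to the parent.
\item In the forward phase, $P$ chooses a successor of $s$ and picks a child. If $P$ is Eve, the step has priority $4$ for $s\in F$ and $3$ otherwise. If $P$ is Adam, it has priority $3$ for $s\in F$ and $2$ otherwise.
\end{itemize}
The remaining states outside the subroutines have priority $0$. Thus $P$ wins an infinite forward phase iff it visits $F$ infinitely often.

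If $\E\psi$ holds, then $P$ follows a witnessing path and a corresponding walk, and wins every challenge by induction. Conversely, play a winning strategy of $P$ in both phases against an opponent who never challenges. This produces a path through the current node and a walk along it that starts in $I$, is in $H$ at the current node, and visits $F$ infinitely often. Every label on the walk is correct, since $\bar P$ could otherwise win by a challenge. Hence $\E\psi$ holds.\qed
\end{proof}

The main theorem combines these translations with the result of Section~\ref{sec:aut}.

\begin{theorem}\label{thm:main}
For every fixed $k\ge1$, satisfiability over computation trees is
\begin{enumerate}
\item[(a)] complete for $(k+1)$-EXPTIME for $\OH{k}\Lmu$, and for $\OH{k}\B(C)$ whenever $C$ contains $\X$ and $\F$,
\item[(b)] complete for $(k+2)$-EXPTIME for $\OH{k}\CTL^+$, $\OH{k}\CTL^*$, and $\OH{k}\PCTL^*$, and
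\item[(c)] complete for $4$-EXPTIME for $\Hps$.
\end{enumerate}
The same holds over finitely branching trees, and over $d$-ary trees for every fixed $d\ge3$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:hard} and Proposition~\ref{prop:embed} give the lower bounds.

By Theorem~\ref{thm:aut}, non-emptiness of $k$-pebble automata is in $(k+1)$-EXPTIME. In case (a), Proposition~\ref{prop:embed} and Lemma~\ref{lem:mu} yield an automaton of polynomial size. In case (b), Lemma~\ref{lem:star} yields one of exponential size. In case (c), Proposition~\ref{prop:ps} and Lemma~\ref{lem:star} yield a $1$-pebble automaton of doubly exponential size.

To restrict the branching, we give Adam an additional option at the start. He may walk, with priority $0$, to any represented node $z$. Eve then has to find the first label $1$ on $z1,z12,\dots$, in states of priority $1$. For $d$-ary trees, it has to be at the $d$-th of these nodes.\qed
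\end{proof}

The order on the variables cannot be given up. Without fixpoints, two unordered variables already lead to non-elementary complexity \cite{SW07,Web09}. With fixpoints, the familiar simulation of two counters by two heads applies.

\begin{proposition}
Satisfiability of $\Hy{2}\Lmu$ over computation trees is undecidable.
\end{proposition}
\begin{proof}
Given a two-counter machine, we store counter $i$ as the depth of $x_i$ and write one equation for each instruction $\ell$. If $\ell$ halts, then $Z_\ell=\top$. If it increments counter $i$ and goes to $\ell'$, then $Z_\ell=@_{x_i}\E\X\dn{x_i}Z_{\ell'}$. If it goes to $\ell'$ when counter $i$ is zero, and otherwise decrements it and goes to $\ell''$, then
\[Z_\ell=(@_{x_i}\rt\wedge Z_{\ell'})\vee @_{x_i}\Y\dn{x_i}Z_{\ell''}.\]
In the least solution over any tree, $Z_\ell$ holds at a point iff the machine halts from $\ell$ with the corresponding counter values. The component for the initial instruction can be written with nested $\mu$-operators. This formula is satisfiable iff the machine halts from empty counters.\qed
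\end{proof}

\section{Non-emptiness of Alternating $k$-Pebble Tree Automata}\label{sec:aut}

This section extends the result of \cite{Web07} on one-pebble B\"uchi automata to $k$ pebbles and parity acceptance.

\begin{theorem}\label{thm:aut}
For all fixed $k\ge1$ and $d\ge1$, non-emptiness of alternating $k$-pebble parity automata on $d$-ary trees is in $(k+1)$-EXPTIME. For $d\ge3$ it is complete for this class, already for B\"uchi automata over a two-letter alphabet.
\end{theorem}

The idea is to regard the simple path from pebble $k$ to the head as a stack. A step away from the pebble is a push, a step towards it is a pop, and every drop empties the stack. Walukiewicz \cite{Wal01} removes the stack from a pushdown game by letting Eve announce, at each push, how the play may return. Adam either checks this claim or continues from one of the announced returns. In our case, the resulting game can be played by an automaton on the same tree. It needs to know only the direction in which pebble $k$ lies.

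\begin{lemma}\label{lem:elim}
Let $k\ge1$, and let $\mathcal A$ be a $k$-pebble automaton with $n$ states and priorities in $\Lambda=\{0,\dots,m\}$, where $m\ge1$. There is a $(k-1)$-pebble automaton $\mathcal B$ with $2^{O(nm)}$ states and priorities in $\Lambda$ that accepts the same trees. It can be computed in time $|\Sigma|^{O(1)}\cdot2^{O(nm)}$.
\end{lemma}
\begin{proof}
For nodes $v\ne y$, let $\mathrm{dir}(v,y)$ be the direction of the first edge on the simple undirected path from $v$ to $y$, and let $\mathrm{dir}(v,v)=0$. If direction $a$ is taken at a node of type $t$, then the direction $\bar a$ leading back is $t$ for $a=-1$, and $-1$ otherwise.

The \emph{main states} of $\mathcal B$ are the tuples $(q,e,R,c)$. They consist of a state $q$ of $\mathcal A$, the direction $e\in\{-1,0,\dots,d\}$ of pebble $k$, a \emph{claim} $R\subseteq Q\times\Lambda$, and the largest priority $c\in\Lambda$ seen since the claim was made. Such a state has priority $\Omega(q)$. The initial state is $(q^0,0,\emptyset,0)$.

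A play of $\mathcal B$ proceeds in \emph{rounds}. In the main state $(q,e,R,c)$, the owner of $q$ chooses a pair $(a,q')$ offered by the transition function of $\mathcal A$, where pebble $k$ counts as present iff $e=0$. If there is no such pair, the owner loses. There are four cases.
\begin{enumerate}
\item If $a=0$, the next main state is $(q',e,R,\max(c,\Omega(q')))$.
\item If $a=\drop_i$, then $\mathcal B$ executes $\drop_i$ for $i<k$ and stays for $i=k$. The next main state is $(q',0,\emptyset,0)$.
\item If $a$ is a direction and $a=e$, the play ends. Eve wins iff $(q',c)\in R$.
\item If $a$ is a direction and $a\ne e$, Eve chooses a claim $R'$. Then Adam has two options.
\begin{itemize}
\item He may \emph{enter}. The head moves in direction $a$, and the next main state is $(q',\bar a,R',\Omega(q'))$.
\item He may \emph{skip} with a pair $(p,c')\in R'$. The head stays, $\mathcal B$ passes through an auxiliary state of priority $c'$, and the next main state is $(p,e,R,\max(c,c',\Omega(p)))$.
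\end{itemize}
\end{enumerate}
The choices within a round are made in further auxiliary states of priority $0$. Each state stores at most two claims, which gives the bounds on size and time.

Fix a tree, and let player $P$ have a winning strategy $f$ in the game of $\mathcal A$. We show that $P$ also wins the game of $\mathcal B$. By determinacy, this proves the lemma.

Let $h$ be a finite play of $\mathcal A$, consistent with $f$, whose last move takes the head from a node $w$ to a neighbor of $w$. A \emph{return} of $h$ is an extension of $h$, consistent with $f$, that executes no further drop and ends when the head is back at $w$ for the first time. Its \emph{outcome} is the pair $(p,c)$, where $p$ is its last state and $c$ is the largest priority from the last configuration of $h$ up to, but not including, its own last configuration. Let $\Ret(h)$ be the set of these outcomes. A claim $R$ is \emph{safe} for $h$ if
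\[\Ret(h)\subseteq R\ \text{ when $P$ is Eve},\qquad\Ret(h)\cap R=\emptyset\ \text{ when $P$ is Adam}.\]

While playing in $\mathcal B$, player $P$ maintains a finite play $h$ of $\mathcal A$ that is consistent with $f$. If a round starts in the configuration $((q,e,R,c),v,\bar u)$, the following invariant holds.
\begin{enumerate}
\item[(I1)] The play $h$ ends in a configuration $(q,v,\bar u,y)$ with $\mathrm{dir}(v,y)=e$.
\item[(I2)] If $e\ne0$, let $w$ be the neighbor of $v$ in direction $e$. Then $h$ has a prefix $h_0$ that ends with a move from $w$ to $v$ and for which $R$ is safe. After $h_0$, the play $h$ executes no drop and does not visit $w$. The largest priority in $h$ from the last configuration of $h_0$ on is $c$.
\end{enumerate}
At the beginning, $h$ consists of the initial configuration.

By (I1), the same pairs $(a,q')$ are available in both games. If there is none, then $q$ belongs to the opponent of $P$, because $f$ is winning, and $P$ wins. Otherwise $P$ follows $f$ if $P$ owns $q$. Let $h'$ be $h$ extended by the chosen move. It is consistent with $f$.

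In cases 1 and 2, the invariant holds for $h'$. In case 2 this uses that every drop moves pebble $k$ to the head. In case 3, (I2) shows that $h'$ is a return of $h_0$ with outcome $(q',c)$. As $R$ is safe for $h_0$, player $P$ wins.

In case 4, let $v'$ be the neighbor of $v$ in direction $a$. If $P$ is Eve, she chooses $R'=\Ret(h')$. If $P$ is Adam, he skips with a pair from $R'\cap\Ret(h')$ if there is one, and enters otherwise. For either player, one of the following happens.
\begin{itemize}
\item Adam enters, and $R'$ is safe for $h'$. Since $a\ne e$, the simple path from $v'$ to $y$ begins with the edge to $v$, so $\mathrm{dir}(v',y)=\bar a$. The invariant holds with $h'$ in the roles of both $h$ and $h_0$.
\item Adam skips with a pair $(p,c')\in\Ret(h')$. Then $P$ replaces $h$ by a return of $h'$ with this outcome. It ends in $(p,v,\bar u,y)$. Until then, the added part stays in the component of the tree without $v$ that contains $v'$. If $e\ne0$, this component does not contain $w$. The largest added priority is $\max(c',\Omega(p))$. So the invariant holds with $h_0$ unchanged.
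\end{itemize}

Thus $P$ wins every finite play of $\mathcal B$. In an infinite play, each round adds a non-empty finite segment to $h$. The largest priority of this segment equals the largest priority of the states that $\mathcal B$ enters during the round, including the next main state. Both are $\max(c',\Omega(p))$ for a skip, and $\Omega(q')$ otherwise. The limit of the plays $h$ is therefore an infinite play of $\mathcal A$ that is consistent with $f$ and has the same largest recurring priority as the play of $\mathcal B$. Hence $P$ wins both.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:aut}]
We may assume that an automaton with $n$ states has priorities at most $2n$. Applying Lemma~\ref{lem:elim} $k$ times gives an equivalent $0$-pebble automaton with $\exp_k(n^{O(1)})$ states. The upper bound follows from Proposition~\ref{prop:vardi}.

For hardness, apply Proposition~\ref{prop:embed} and Lemma~\ref{lem:mu} to the formulas of Proposition~\ref{prop:hard}(a). This gives automata of polynomial size over $\{0,1\}$, which ignore all directions beyond the third. The only fixpoints stem from $\E\F$ and $\A\G$. An infinite play therefore ends up in the search for a pebble, or in the states for a single $\E\F$ or $\A\G$, including its subroutine for picking a child. Eve wins exactly if it ends up in the states for an $\A\G$. This is a B\"uchi condition.\qed
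\end{proof}

\section{Conclusion}\label{sec:concl}

Over computation trees, one-variable hybrid logic stays in 2-EXPTIME when ECTL+Past is replaced by the full $\mu$-calculus with past. Each further ordered variable costs exactly one exponential, and so does the step from the CTL-like logics to $\CTL^*$ with hybrid operators on state formulas. With one variable and no past, allowing the binder on path formulas costs one more. All upper bounds follow from a single construction that removes a pebble from an alternating parity automaton.

Several questions are not settled here.
\begin{itemize}
\item What is the complexity of $\Hps$ if past modalities are added, but may be applied to state formulas only? The proof of Proposition~\ref{prop:ps} does not cover this case.
\item Do the complexity gaps between the levels correspond to succinctness gaps, as they do in linear time \cite{BL10}?
\item What is the exact complexity of model checking these logics on the unwindings of finite Kripke structures?
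\end{itemize}

\end{document}
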